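# Recency, Calibration, and Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the standard model of recency bias, an exponentially weighted average of past observations, gives weakly calibrated beliefs when the degree of recency is dispersed. On every sequence of outcomes, the calibration error integrated over the logarithm of the recency parameter is at most $\pi/2$ times the variance of the outcomes, apart from a start-up term. A forecaster who picks the parameter at random therefore has error at most $(\pi/2+o(1))/\log T$ after $T$ periods, whatever the dimension of the outcomes. We prove that no forecasting rule does better, even in the constant, once the dimension is at least $(\log T)^{10}$. In every finite game, populations of smooth fictitious players with dispersed recency approach the set of approximate correlated equilibria with probability one.

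JEL Classification Numbers: C72, C73, D83

Keywords: Learning, Recency, Calibration, Fictitious Play, Correlated Equilibrium

## 1. Introduction

People give more weight to recent experience than to the distant past, and empirical models of learning allow for this by discounting old observations (Cheung and Friedman (1997), Camerer and Ho (1999)). Fudenberg and Levine (2014) show that mild discounting is compatible with good worst-case performance: a smooth best response to discounted beliefs satisfies a weighted form of universal consistency. That criterion compares the agent only with constant actions. Calibration asks for more, namely that beliefs be right on average on the occasions when they are held, and it leads to correlated equilibrium (Foster and Vohra (1997)).

The known calibrated procedures were designed for the purpose (Foster and Vohra (1998), Fudenberg and Levine (1999), Kakade and Foster (2008), Foster and Hart (2018)). Mannor, Shamma and Arslan (2007) show that averages that emphasize recent data are weakly calibrated when outcomes are binary or the environment changes slowly. In general, though, such an average fails, because it lags behind a cycle whose period is comparable to its memory.

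Here we show that no sequence of outcomes can produce this lag at many time scales at once. The total calibration error over all scales is bounded by a constant, and we find the exact worst-case error for every distribution of the recency parameter. Our main result is that recency weighting with a random parameter is asymptotically optimal among *all* forecasting rules in high dimension. The minimax weak calibration error is
$$\frac{\pi/2+o(1)}{\log T},$$
and this rule attains it. We also show that dispersion of recency is necessary and sufficient for a population of smooth fictitious players to have small swap regret in all environments. Dispersion therefore gives convergence to approximate correlated equilibrium in every game, with no change in how individuals learn.

The use of many time scales has important precedents. Drucker (2013) predicts averages at a random scale. Peng and Rubinstein (2024) and Dagan et al (2024) obtain small swap regret by mixing learners that are restarted on a tree of nested time intervals. Peng (2025) and Fishelson et al (2025) use such trees for ordinary calibration. The latter paper reaches error $\epsilon$ on the Euclidean ball in $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ periods, and sharp bounds for ordinary calibration appear in "Sharp Bounds" (2027).

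The only dimension-free guarantees for weak calibration that we know of are those inherited from ordinary calibration, whose lower bounds do not apply to the weaker criterion. We reduce the exponent from order $\epsilon^{-2}$ to $\pi/(2\epsilon)$ and prove that this is exact. For binary outcomes the minimax weak calibration error is much smaller, of order $T^{-1/2}$ (Qiao and Zheng (2024), Ji and Gu (2026)).

## 2. The Model

Let $B$ be the closed unit ball of $\mathbb R^d$ with the Euclidean norm $|\cdot|$. In period $t=1,2,\ldots$ an agent chooses a forecast $x_t\in B$ and nature chooses an outcome $f_t\in B$. Both may randomize and may condition on past forecasts and outcomes, and their choices are independent given the past. When there is a finite set $Y$ of possible observations, $f_t$ can be the indicator vector of $y_t$, or any other vector of statistics of $y_t$ scaled to lie in $B$.

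A *test* is a map $g:B\to B$ with $|g(x)-g(x')|\le|x-x'|$ for all $x,x'$. The *weak calibration error*, also called the smooth calibration error, is
$$C_T=\sup_g\frac1T\sum_{t=1}^T\langle g(x_t),f_t-x_t\rangle\ \ge 0,$$
where the supremum is over tests. It is small when no Lipschitz function of the forecast, even one chosen with hindsight, is correlated with the forecast error. Dropping the Lipschitz condition gives the ordinary calibration error.

## 3. Notions of Recency

### 3.1. Recursive Weighting

Given a prior $\phi_0\in B$ and a recency parameter $\mu\in(0,1)$, beliefs follow
$$\phi^\mu_t=(1-\mu)\phi^\mu_{t-1}+\mu f_t .$$
We write $c_T(\mu)$ for the weak calibration error of the forecasts $x_t=\phi^\mu_{t-1}$.

### 3.2. Limited Memory

In the $k,p,M$ procedure of Fudenberg and Levine (2014), the belief is the empirical distribution of $M$ stored observations. Each period $k$ of them are selected uniformly at random, and each one selected is independently overwritten by the current observation with probability $p$. The recency parameter is $\mu=pk/M$. We return to this model in Section 6.

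### 3.3. Dispersed Recency

Let $F$ be a distribution on $(0,1)$ with finite support. It may describe one agent's random choice of $\mu$, or the values of $\mu$ in a population. Define
$$w(\mu,r)=\frac{\mu r}{\mu^2+(1-\mu)r^2},\qquad Q(F)=\sup_{0<r\le2}\int w(\mu,r)\,dF(\mu).$$
For $K>1$ let $W_K(F)=\sup_{m>0}F([m,Km])$. This is the largest share of agents whose parameters are within a factor $K$ of each other.

The two indices measure the same thing. If $F$ is supported in $(0,1/2]$, then
$$\tfrac25W_2(F)\le Q(F)\le8W_2(F).\tag{3.1}$$
The first inequality holds because $w(\mu,m)\ge2/5$ for $\mu\in[m,2m]$. For the second, use $w(\mu,r)\le2\min\{\mu/r,r/\mu\}$ and sum over the intervals $[2^jr,2^{j+1}r]$, $j\in\mathbb Z$. We say that recency is *dispersed* when these indices are small.

## 4. Calibration of Recursive Weighting

Let $\bar f$ be the mean of $f_1,\ldots,f_T$, and let $\sigma_T^2=T^{-1}\sum_{t=1}^T|f_t-\bar f|^2\le1$.

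**Theorem 1.** *For every dimension, prior, horizon and sequence of outcomes,*
$$\int_0^1\Big[c_T(\mu)-\frac8{\mu T}\Big]^+\frac{d\mu}\mu\le\frac\pi2\,\sigma_T^2,\tag{4.1}$$
*and for every $F$,*
$$\int c_T(\mu)\,dF\le Q(F)\,\sigma_T^2+\frac8T\int\frac{dF}\mu.\tag{4.2}$$
*If $d\ge2$, the constant $\pi/2$ cannot be lowered, and the supremum over outcome sequences of $\limsup_T\int c_T\,dF$ is exactly $Q(F)$.*

The forecast error is proportional to the movement of beliefs. The score of a test is therefore a discrete line integral along the path of beliefs. We bound it by a discrete version of the energy that Douglas (1931) used to bound the area spanned by a curve. The fact that contractions reduce such energies is also classical (Beurling and Deny (1958)).

*Proof.* For a square-summable sequence $a=(a_t)_{t\in\mathbb Z}$ in $\mathbb R^d$, let $\hat a(\omega)=\sum_ta_te^{-i\omega t}$. Put $r(\omega)=|e^{i\omega}-1|=2|\sin(\omega/2)|$ and
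$$D(a)=\frac1{2\pi}\int_{-\pi}^\pi r(\omega)|\hat a(\omega)|^2d\omega .$$
The Fourier series of $|\sin(\omega/2)|$ can be written as $r(\omega)=\frac4\pi\sum_{j\ge1}|e^{ij\omega}-1|^2/(4j^2-1)$. By Parseval's identity,
$$D(a)=\frac4\pi\sum_{j\ge1}\frac1{4j^2-1}\sum_{t\in\mathbb Z}|a_{t+j}-a_t|^2.\tag{4.3}$$

Fix $\mu$ and a test $g$. Let $e_t=f_t-\bar f$ for $1\le t\le T$, and $e_t=0$ otherwise. Let $b_t=(1-\mu)b_{t-1}+\mu e_t$, with $b_t=0$ for $t\le0$. Then $\psi_t=\bar f+b_t$ lies in $B$, and through period $T$ it is the belief that starts from the prior $\bar f$. Hence $|\phi_t^\mu-\psi_t|\le2(1-\mu)^t$ for $0\le t\le T$. The function $x\mapsto\langle g(x),f_t-x\rangle$ is 3-Lipschitz on $B$, so
$$\sum_{t=1}^T\langle g(\phi^\mu_{t-1}),f_t-\phi^\mu_{t-1}\rangle\le\frac6\mu+\frac1\mu\sum_{t=1}^T\langle g(\psi_{t-1}),b_t-b_{t-1}\rangle .$$

Since $\sum_{t>T}|b_t-b_{t-1}|=|b_T|\le2$, we can extend the last sum to all $t\in\mathbb Z$ at a further cost of $2/\mu$. The increments of $b$ then sum to zero, so we can replace $g(\psi_t)$ by $h_t=g(\psi_t)-g(\bar f)$. We have $|h_t|\le|b_t|$ and $|h_t-h_s|\le|b_t-b_s|$, so (4.3) gives $D(h)\le D(b)$. By Parseval's identity and the Cauchy–Schwarz inequality,
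$$\sum_{t\in\mathbb Z}\langle h_{t-1},b_t-b_{t-1}\rangle\le\frac1{2\pi}\int_{-\pi}^\pi r\,|\hat h||\hat b|\,d\omega\le\sqrt{D(h)D(b)}\le D(b).$$

Next, $\hat b=\mu\hat e/(1-(1-\mu)e^{-i\omega})$, and the denominator has squared modulus $\mu^2+(1-\mu)r(\omega)^2$. Taking the supremum over $g$ yields
$$c_T(\mu)\le\frac8{\mu T}+\frac1{2\pi T}\int_{-\pi}^\pi w(\mu,r(\omega))\,|\hat e(\omega)|^2d\omega.\tag{4.4}$$
The measure $|\hat e|^2d\omega/(2\pi T)$ has total mass $\sigma_T^2$ and does not depend on $\mu$. Integrating (4.4) against $F$ proves (4.2).

For (4.1), substitute $\kappa=\mu/\sqrt{1-\mu}$. Because $1-\mu/2\ge\sqrt{1-\mu}$, we have $d\kappa/d\mu\ge1/(1-\mu)$. Thus for every $r>0$,
$$\int_0^1w(\mu,r)\frac{d\mu}\mu=\int_0^1\frac{r\,d\mu}{(1-\mu)(\kappa^2+r^2)}\le\int_0^\infty\frac{r\,d\kappa}{\kappa^2+r^2}=\frac\pi2 .$$
Together with (4.4), this proves (4.1).

For sharpness, identify a plane in $\mathbb R^d$ with $\mathbb C$. Fix $\omega\in(0,\pi]$, put $r=r(\omega)$, and let $f_t=e^{i\omega t}$. Then
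$$\phi_t^\mu=\frac{\mu e^{i\omega t}}{1-(1-\mu)e^{-i\omega}}+o(1),\qquad f_t-\phi^\mu_{t-1}=\frac{e^{i\omega}-1}\mu\,\phi^\mu_{t-1}+o(1).$$
Let $g$ be projection on the plane followed by multiplication by $(e^{i\omega}-1)/r$. Its score in period $t$ converges to $w(\mu,r)$, so $\liminf_Tc_T(\mu)\ge w(\mu,r)$. Every $r\in(0,2]$ arises in this way, which proves the claim about $Q(F)$. By Fatou's lemma, the lower limit of the left side of (4.1) is at least $\int_0^1w(\mu,r)\,d\mu/\mu\ge\arctan(1/r)$, and this tends to $\pi/2$ as $r\to0$. □

Since $w(\mu,\mu)\ge1/2$, agents who share one value of $\mu$ have worst-case error at least $1/2$ when $d\geq 2$, however mild their recency bias is. By (3.1), the worst-case average error is small exactly when recency is dispersed.

## 5. Optimality of Random Recency

For a large horizon $T$, put
$$L=\log T,\qquad J=\lfloor L(L-9\log L)\rfloor,\qquad \mu_j=L^{-8}e^{-(j-1)/L}\quad(j=1,\ldots,J).$$
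The *random recency rule* draws $j_t$ uniformly and independently each period, and forecasts $x_t=\phi^{\mu_{j_t}}_{t-1}$.

**Theorem 2.** *The following hold as $T\to\infty$, with $o(1)$ terms that depend only on $T$.*

*(a) In every dimension and against every strategy of nature, the random recency rule satisfies*
$$E\,C_T\le\frac{\pi/2+o(1)}{\log T}.$$

*(b) If $d\ge(\log T)^{10}$, then for every forecasting rule there is a fixed sequence of outcomes on which*
$$E\,C_T\ge\frac{\pi/2-o(1)}{\log T}.$$

Thus error $\epsilon$ takes $\exp((\pi/2+o(1))/\epsilon)$ periods as soon as $d\ge(2/\epsilon)^{10}$. Fresh draws are needed only because nature may react to past forecasts. Against a fixed sequence, the same bound holds for an agent who draws $j$ once and keeps a single weighted average.

The proof is in the Appendix. Part (a) follows from Theorem 1 and a sampling argument. Part (b) starts from unit vectors $z_t$ and an orthogonal, antisymmetric matrix $G$ such that $\langle Gz_s,z_t\rangle$ equals the same number $\gamma\sim\pi/(2\log T)$ whenever $s<t$. Any weighted average $x$ of the earlier vectors then satisfies $\langle Gx,z_t-x\rangle=\gamma$, so one test detects every such forecast. The rest of the argument extends this to arbitrary forecasts and reduces the dimension.

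## 6. Convergence to Correlated Equilibrium

Now consider $N$ agents with finite action set $A$, finite outcome set $Y$ and utility $|u(a,y)|\le1$, extended bilinearly. Agent $j$ forms beliefs from her own observations, by recursive weighting or limited memory, with parameter $\mu_j$ and any initial condition. She plays the logit response to her current belief,
$$\hat\alpha(\phi)[a]\propto\exp(u(a,\phi)/\zeta).$$
Given the entire past, every agent's outcome in period $t$ has the same distribution $f_t\in\Delta(Y)$ and is independent of her own action. The environment is otherwise arbitrary.

An agent's *swap regret* is
$$\max_{s:A\to A}\frac1T\sum_{t=1}^T[u(s(a_t),y_t)-u(a_t,y_t)],$$
and $R_T$ is its average over agents. Let $F$ be the distribution of the $\mu_j$ and $\bar\mu$ their maximum. Let $M$ be the smallest memory size, with $M=\infty$ if no agent has limited memory. Sampling noise enters through
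$$\epsilon_0=\frac2\zeta\sqrt{|A|(\bar\mu+4/M)}.$$

**Theorem 3.** *(a) If $1<K<1/\bar\mu$, then in every environment, with probability one,*
$$\limsup_TR_T\le2W_K(F)+\zeta\log|A|+\frac4{K\zeta}+\epsilon_0 .$$

*(b) There are a constant $c>0$ and a utility function with three actions and three outcomes such that, whenever $\zeta\le1$ and $\bar\mu\le1/100$, some environment gives $\liminf_TR_T\ge cW_2(F)-\epsilon_0$ with probability one.*

To obtain a bound that does not depend on $Y$, we argue directly with payoffs. The telescoping across scales in Step 3 adapts the idea of Peng and Rubinstein (2024) and Dagan et al (2024).

*Proof.* Let $U(\phi)=\max_au(a,\phi)$ and $V(\phi)=\zeta\log\sum_a\exp(u(a,\phi)/\zeta)$. The logit response maximizes payoff plus $\zeta$ times entropy, so $u(\hat\alpha(\phi),\phi)\ge U(\phi)-\zeta\log|A|$. If $\max_a|u(a,\phi'-\phi)|\le\delta$, differentiation gives
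$$\|\hat\alpha(\phi')-\hat\alpha(\phi)\|_1\le\frac\delta\zeta,\qquad V(\phi')-V(\phi)\le u(\hat\alpha(\phi),\phi'-\phi)+\frac{\delta^2}{2\zeta}.\tag{6.1}$$

For each $\mu$, let $\psi^\mu_t$ be the recursive weighting of the distributions $f_t$, started from the uniform prior. Put $\alpha_t^\mu=\hat\alpha(\psi^\mu_{t-1})$. Writing $s\alpha$ for the image of a mixed action under $s$, define
$$r_T(\mu)=\max_s\frac1T\sum_{t=1}^Tu(s\alpha^\mu_t-\alpha^\mu_t,f_t)\ge0,\qquad P_T(\mu)=\frac1T\sum_{t=1}^TU(\psi^\mu_{t-1}).$$

*Step 1: sampling noise.* Fix an agent with parameter $\mu$ and beliefs $\phi_t$, and fix an action $a$. Then $e_t=u(a,\phi_t-\psi_t^\mu)$ satisfies $e_t=(1-\mu)e_{t-1}+\xi_t$, where the $\xi_t$ are bounded martingale differences. Under recursive weighting $\xi_t=\mu[u(a,y_t)-u(a,f_t)]$, which has conditional variance at most $\mu^2$.

With a limited memory of size $M'\ge M$ there is a further, uncorrelated term
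$$\frac1{M'}\sum_{l=1}^{M'}(I_l-\mu)[u(a,y_t)-u(a,m_l)].$$
Here $m_l$ is the observation in slot $l$, and $I_l$ indicates that it is overwritten. The $I_l$ have variance $\mu-\mu^2$ and a common covariance in $[-\mu^2,0]$, so their covariance matrix has no eigenvalue above $\mu$. This term therefore has conditional variance at most $4\mu/M$.

Square the recursion for $e_t$, average over time, and apply the strong law for bounded martingale differences. Almost surely,
$$\limsup_T\frac1T\sum_{t=1}^Te_t^2\le\frac{\mu^2+4\mu/M}{1-(1-\mu)^2}\le\bar\mu+\frac4M .$$
Summing over $a$ and using (6.1), the time average of $\|\hat\alpha(\phi_{t-1})-\alpha_t^\mu\|_1$ has upper limit at most $\epsilon_0/2$. The same strong law lets us replace realized payoffs by their conditional expectations. Hence, almost surely,
$$\limsup_T\Big|R_T-\int r_T\,dF\Big|\le\epsilon_0.\tag{6.2}$$

*Step 2: regret at one scale.* Beliefs $\psi_t^\mu$ move by at most $2\mu$ per period in payoff terms, so (6.1) gives
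$$V(\psi_t^\mu)-V(\psi^\mu_{t-1})\le\mu\,u(\alpha_t^\mu,f_t-\psi^\mu_{t-1})+2\mu^2/\zeta.$$
Summing over $t$ yields a time-averaged form of the weighted consistency property of Fudenberg and Levine (2014):
$$\frac1T\sum_{t=1}^Tu(\alpha_t^\mu,f_t)\ge P_T(\mu)-\zeta\log|A|-\frac{2\mu}\zeta-o(1).$$

For any $s$, the mixed actions $\beta_t=s\alpha^\mu_t$ satisfy $\|\beta_{t+1}-\beta_t\|_1\le2\mu/\zeta$. For $\mu\le\bar\mu$, write $f_t=\psi^{K\mu}_{t-1}+(\psi^{K\mu}_t-\psi^{K\mu}_{t-1})/(K\mu)$ and sum by parts to get
$$\frac1T\sum_{t=1}^Tu(\beta_t,f_t)\le P_T(K\mu)+\frac2{K\zeta}+o(1).$$
Since $\mu<1/K$, the two bounds imply
$$r_T(\mu)\le P_T(K\mu)-P_T(\mu)+\zeta\log|A|+\frac4{K\zeta}+o(1).\tag{6.3}$$

*Step 3: more recency raises the benchmark.* Let $\mu<\mu'$ and $\lambda=\mu/\mu'$. Define $\chi_t$ by $\psi_t^\mu=\lambda\psi^{\mu'}_t+(1-\lambda)\chi_t$. Then $\chi_0$ is the prior, and substitution shows that $\chi_t=(1-\mu)\chi_{t-1}+\mu\psi^{\mu'}_{t-1}$. Convexity of $U$, applied to this recursion, shows that the time average of $U(\chi_{t-1})$ is at most $P_T(\mu')+o(1)$. Applied to the definition of $\chi_t$, it then gives
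$$P_T(\mu)\le P_T(\mu')+o(1).$$

List the distinct numbers among the $\mu_j$ and $K\mu_j$ as $m_1<m_2<\cdots$. Then
$$\int[P_T(K\mu)-P_T(\mu)]\,dF=\sum_iF\big((m_i/K,m_i]\big)\,[P_T(m_{i+1})-P_T(m_i)].$$
Each weight is at most $W_K(F)$. Each increment is at least $-o(1)$, and the increments sum to at most 2. So the right side is at most $2W_K(F)+o(1)$. With (6.2) and (6.3), this proves (a).

*Step 4: necessity.* Let $A=Y=\mathbb Z/3\mathbb Z$ and $u(a,y)=\cos(2\pi(a-y)/3)$. With $Z(\phi)=\sum_y\phi(y)e^{2\pi iy/3}$, we have $u(\alpha,\phi)=\operatorname{Re}\big(\overline{Z(\alpha)}Z(\phi)\big)$.

Choose $m\le\bar\mu$ with $F([m,2m])=W_2(F)$, and choose $\omega\in[4m,5m]$ with $\omega/\pi$ irrational. Let $f_t(y)=[1+\cos(\omega t-2\pi y/3)]/3$, so that $Z(f_t)=e^{i\omega t}/2$. Then
$$Z(\psi^\mu_{t-1})=\rho e^{i(\omega t-\theta)}+o(1),\qquad\text{where}\quad\rho e^{-i\theta}=\frac\mu{2(e^{i\omega}-1+\mu)} .$$
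For $\mu\in[m,2m]$, the number $e^{i\omega}-1+\mu$ has real part in $(0,2m]$, imaginary part at least $3.8m$, and modulus at most $6\mu$. Thus $\rho\ge1/12$ and $\pi/3<\arctan1.9\le\theta<\pi/2$.

Let $\kappa(b)$ be the mean of $e^{i(v-2\pi a/3)}$ when $v$ is uniform on the circle and, given $v$, action $a$ has probability proportional to $\exp(b\cos(v-2\pi a/3))$. It is real by the symmetry $(v,a)\mapsto(-v,-a)$. It vanishes at $b=0$ and is strictly increasing, because its derivative is an average of positive variances.

Since $\omega t-\theta$ is equidistributed on the circle, $\alpha_t^\mu$ earns $\frac12\kappa(\rho/\zeta)\cos\theta$ in the long run. The swap $s(a)=a+1$ earns $\frac12\kappa(\rho/\zeta)\cos(\theta-2\pi/3)$. The difference is
$$\frac{\sqrt3}2\kappa(\rho/\zeta)\sin(\theta-\pi/3)\ \ge\ c:=\frac{\sqrt3}2\kappa(1/12)\sin(\arctan1.9-\pi/3)>0 .$$
As $r_T\ge0$ for the remaining agents, (6.2) proves (b). □

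To apply the theorem to a game, take one population of $N$ agents for each player role, and match the agents uniformly at random each period. An agent's outcome is the profile of actions of her own opponents. Its conditional distribution is the product of the other populations' average mixed actions, so it is the same for everyone in her role. A distribution over action profiles is an *$\epsilon$-correlated equilibrium* if no player gains more than $\epsilon$ from any swap.

**Corollary.** *For every $\epsilon\in(0,1)$ and $\bar A\ge2$, there are $\zeta$, $M<\infty$ and recency parameters for $N=\lceil8/\epsilon\rceil$ agents with the following property. In every finite game with payoffs in $[-1,1]$ and at most $\bar A$ actions per player, with probability one every limit point of the empirical distribution of play is an $\epsilon$-correlated equilibrium. Each agent may use either recursive weighting or a limited memory of size at least $M$.*

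*Proof.* Take $\zeta=\epsilon/(4\log\bar A)$ and $K=16/(\epsilon\zeta)$. Choose $\bar\mu<1/K$ and $M$ so that $\epsilon_0\le\epsilon/4$ whenever $|A|\le\bar A$. Let $\mu_j=\bar\mu(2K)^{1-j}$, so that $W_K(F)=1/N$. Theorem 3(a) gives $\limsup R_T\le\epsilon$ in each population. Under the empirical distribution of all matches through period $T$, a player's gain from any swap is at most the $R_T$ of that population. □

Notice that the corollary concerns time averages and correlated equilibrium, as does the regret matching of Hart and Mas-Colell (2000). It does not assert convergence to Nash equilibrium. The agents here keep no record of regrets, are never restarted, and need no common calendar. Each follows the discounted smooth fictitious play whose cycles are studied by Benaïm, Hofbauer and Hopkins (2009).

The dispersion required is large. If the longest memory is $H\geq 2$ times the shortest, then $W_2(F)\ge1/\lceil\log_2H\rceil$. By Theorems 1 and 3(b), a worst-case guarantee of $\epsilon$ therefore needs $H$ exponential in $1/\epsilon$ when sampling noise is small. Theorem 2(b) shows that for weak calibration in high dimension, every other rule also needs exponentially long horizons.

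## 7. Conclusion

Any one degree of recency can be defeated by a cycle of the right length, but the total calibration error that a sequence can inflict across all degrees of recency is bounded. This makes a population of simple learners calibrated on average when its members forget at very different rates, and the same dispersion leads play to approximate correlated equilibrium. In high dimension, no forecasting procedure improves on random recency to first order. We have not tried to minimize the exponent 10 in the dimension requirement, and we leave open the sharp rate in norms other than the Euclidean one.

## Appendix

**Theorem.** *[Theorem 2(a) in text] In every dimension and against every strategy of nature, the random recency rule satisfies $E\,C_T\le(\pi/2+o(1))/\log T$.*

*Proof.* Let $F$ be uniform on $\mu_1,\ldots,\mu_J$. For $\mu\le\mu_1$,
$$w(\mu,r)\le\frac1{1-\mu_1}\cdot\frac1{2\cosh\log(\mu/r)}.$$
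The function $1/(2\cosh v)$ is unimodal, with maximum $1/2$ and integral $\pi/2$. Its sum over any grid of spacing $1/L$ is therefore at most $\pi L/2+1/2$. Hence
$$Q(F)\le\frac{\pi L+1}{2(1-\mu_1)J}=\frac{\pi/2+o(1)}L .$$
Also $\mu_J\ge L/T$, so summing a geometric series gives $\sum_j1/\mu_j\le(L+1)T/L$. The last term of (4.2) is thus $O(L^{-2})$, and on every path
$$\frac1J\sum_jc_T(\mu_j)\le\frac{\pi/2+o(1)}L.\tag{A.1}$$

It remains to account for the random draws. Write $\phi_t^j$ for $\phi_t^{\mu_j}$, and let $\xi_t^j=\mathbf 1\{j_t=j\}-1/J$. Then $C_T$ is at most the left side of (A.1) plus
$$\sup_g\frac1T\sum_{t=1}^T\sum_j\xi_t^j\langle g(\phi^j_{t-1}),f_t-\phi^j_{t-1}\rangle.\tag{A.2}$$

Divide time into at most $T/\ell+1$ blocks of length at most $\ell=\lceil L^6\rceil$. Within a block each belief moves by at most $2\ell\mu_1$. Since $\sum_j|\xi_t^j|\le2$, freezing $g(\phi^j_{t-1})$ at its value at the start of the block changes (A.2) by at most $8\ell\mu_1=O(L^{-2})$.

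After this change, the contribution of a block to the double sum is, for every $g$, at most
$$\sum_j\Big|\sum_{t\in\text{block}}\xi^j_t(f_t-\phi^j_{t-1})\Big|.$$
The draw $j_t$ is independent of the past and of $f_t$. The inner summands are therefore martingale differences with second moment at most $4/J$, and the display has expectation at most $2\sqrt{\ell J}$. So (A.2) has expectation $O(L^{-2}+\sqrt{J/\ell})=O(L^{-2})$. □

**Theorem.** *[Theorem 2(b) in text] If $d\ge(\log T)^{10}$, then for every forecasting rule there is a fixed sequence of outcomes on which $E\,C_T\ge(\pi/2-o(1))/\log T$.*

We use two standard facts.

1. If $\Pi$ is a $d\times n$ matrix with independent $N(0,1/d)$ entries, then for each vector $v$ and each $\delta\in(0,1)$,
$$\Pr\big(\,\big||\Pi v|^2-|v|^2\big|>\delta|v|^2\big)\le2e^{-d\delta^2/8}.$$
This is the chi-squared bound behind the lemma of Johnson and Lindenstrauss (1984); see Wainwright (2019, Example 2.11).
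2. A 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space (Kirszbraun (1934)).

The factorization in Step 1 comes from the study of triangular truncation of matrices (Kwapień and Pełczyński (1970), Mathias (1993)).

*Proof.* Let $L=\log T$, $n=2T$ and $\eta=2L^{-9/8}$. Take $T$ large, so that in particular $\eta\le1/2$.

*Step 1: the vectors.* Let $S$ be the $n\times n$ matrix with $S_{ts}=\operatorname{sgn}(t-s)$. Index its rows and columns for the moment by $0,\ldots,n-1$. If $\lambda^n=-1$, then
$$\sum_{s<t}\lambda^s-\sum_{s>t}\lambda^s=-\frac{1+\lambda}{1-\lambda}\,\lambda^t .$$
So the vectors $(\lambda^s/\sqrt n)_s$ with $\lambda^n=-1$ form an orthonormal eigenbasis. The eigenvalues are $-i\cot\frac{(2j-1)\pi}{2n}$ for $j=1,\ldots,n$, and none is zero because $n$ is even.

The matrix $R=(S^\top S)^{1/2}$ is real, positive definite and commutes with $S$. All entries of the eigenvectors have the same modulus, so every diagonal entry of $R$ equals
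$$\frac1\gamma:=\frac1n\sum_{j=1}^n\Big|\cot\frac{(2j-1)\pi}{2n}\Big|=\frac2\pi L+O(1).$$
The estimate uses $\cot v=1/v+O(1)$ on $(0,\pi/2]$.

Let $G=R^{-1}S$, so that $G^\top=-G$ and $G^2=-I$. Relabel the indices as $1-T,\ldots,T$, and let $z_s$ be column $s$ of $\sqrt\gamma R^{1/2}$. Then
$$|z_s|=1,\qquad\langle Gz_s,z_t\rangle=\gamma\operatorname{sgn}(t-s).$$
Put $\bar z=T^{-1}\sum_{s\le0}z_s$. The operator norm of $R$ is at most $n$, so $|\bar z|^2\le\gamma n/T=2\gamma$. For $t\ge1$ let $v_t=G(z_t+\bar z)$. Then $|v_t|\le2$ and
$$\langle G\bar z,z_t\rangle=\gamma,\qquad\langle v_t,z_s\rangle=0\quad\text{for }1\le s<t.\tag{A.3}$$

*Step 2: the outcomes.* Before play, draw $\Pi$ as in Fact 1. Let $f_t$ be the point of $B$ nearest to $\Pi z_t$. By (A.3), the Gaussian vector $\Pi v_t$ is independent of $\Pi z_1,\ldots,\Pi z_{t-1}$ and the forecaster's randomization. It is therefore independent of $x_t$, and
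$$E|\langle x_t,\Pi v_t\rangle|\le2/\sqrt d.\tag{A.4}$$

Let $\|\cdot\|$ be the norm on $\mathbb R^n$ whose unit ball is the convex hull of the vectors
$$e^{\theta G}z_s=(\cos\theta)z_s+(\sin\theta)Gz_s,$$
over all $\theta$ and $s$. This is a norm because the $z_s$ span $\mathbb R^n$. It is invariant under every rotation $e^{\theta G}$, including $G$ itself, and $\|z_s\|,\|\bar z\|\le1$.

Apply Fact 1 with $\delta=\eta^4/2$ to all vectors $a\pm b$ with $a,b\in\{z_s,Gz_s\}_s$. There are at most $32T^2$ of them, and $d\delta^2/8\ge8L$. So all of the bounds hold on an event $\mathcal E$ of probability at least $1-64T^{-6}$. On $\mathcal E$, polarization gives $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\eta^4/2$ for all such $a,b$.

Every $h$ is a combination of the $z_s$ and $Gz_s$ whose coefficients have absolute sum at most $\sqrt2\|h\|$. Hence on $\mathcal E$,
$$|\langle\Pi h,\Pi h'\rangle-\langle h,h'\rangle|\le\eta^4\|h\|\|h'\|\qquad\text{for all }h,h'\in\mathbb R^n.\tag{A.5}$$
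In Steps 3 to 5 we fix a realization in $\mathcal E$.

*Step 3: lifting forecasts to $\mathbb R^n$.* For $x\in B$, let $q(x)$ be the unique minimizer of
$$\tfrac12|q|^2-\langle x,\Pi q\rangle+\eta\|q\|.$$
We need four properties of $q=q(x)$.

The first-order condition says that $\Pi^\top x-q$ is a subgradient of $\eta\|\cdot\|$ at $q$. Thus
$$|\langle x,\Pi h\rangle-\langle q,h\rangle|\le\eta\|h\|\qquad\text{for all }h.\tag{A.6}$$
By monotonicity of subgradients,
$$|q(x)-q(x')|^2\le\langle x-x',\Pi(q(x)-q(x'))\rangle.\tag{A.7}$$
Rotating $q$ by $e^{\theta G}$ changes neither of its norms, so $\langle x,\Pi e^{\theta G}q\rangle$ is maximized at $\theta=0$. Therefore
$$\langle x,\Pi Gq\rangle=0.\tag{A.8}$$
Finally, comparing $q$ with $0$ and using (A.5) gives $\frac12|q|^2+\eta\|q\|\le|\Pi q|\le|q|+\eta^2\|q\|$. Hence $(\eta-\eta^2)\|q\|\le1/2$, and
$$\|q\|\le1/\eta.\tag{A.9}$$

*Step 4: the test.* Define $g_0(x)=\Pi G(q(x)+\bar z)$. For $x,x'\in B$ let $h=q(x)-q(x')$. By (A.9), $\|h\|=\|Gh\|\le2/\eta$. By (A.5), both $|\Pi h|^2$ and $|\Pi Gh|^2$ are then within $4\eta^2$ of $|h|^2$. Inequality (A.7) gives $2|h|^2\le|x-x'|^2+|\Pi h|^2$, so $|h|^2\le|x-x'|^2+4\eta^2$. It follows that
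$$|g_0(x)-g_0(x')|^2\le|x-x'|^2+8\eta^2.\tag{A.10}$$

Add the point $x_0=0$ to the realized forecasts $x_1,\ldots,x_T$, and let $\iota_0,\ldots,\iota_T$ be an orthonormal basis of $\mathbb R^{T+1}$. By (A.10), the map $(x_t,2\eta\iota_t)\mapsto g_0(x_t)$ is 1-Lipschitz. Extend it by Fact 2, and restrict the extension to $\mathbb R^d\times\{0\}$. This gives a 1-Lipschitz map $g$ with
$$|g(x_t)-g_0(x_t)|\le2\eta\qquad(t=0,\ldots,T).$$
Since $q(0)=0$, (A.5) implies $|g(0)|\le\beta$, where $\beta=\sqrt{2\gamma+\eta^4}+2\eta=o(1)$. Thus $g/(1+\beta)$ maps $B$ into $B$ and is a test.

*Step 5: its score.* Fix $t\ge1$ and write $q=q(x_t)$. By (A.5), (A.9) and (A.3), and then by (A.6),
$$\begin{aligned}\langle g_0(x_t),\Pi z_t\rangle&\ge\gamma-\langle q,Gz_t\rangle-\eta^3-\eta^4\\&\ge\gamma-\langle x_t,\Pi Gz_t\rangle-\eta-\eta^3-\eta^4 .\end{aligned}$$
By (A.8), $\langle g_0(x_t),x_t\rangle=\langle x_t,\Pi G\bar z\rangle$. Subtracting,
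$$\langle g_0(x_t),\Pi z_t-x_t\rangle\ge\gamma-\langle x_t,\Pi v_t\rangle-\eta-\eta^3-\eta^4.$$

By (A.5), $|f_t-\Pi z_t|\le\eta^4$, and $|g_0(x_t)|\le2$ for large $T$. So replacing $\Pi z_t$ by $f_t$ costs at most $2\eta^4$. Replacing $g_0$ by $g$ then costs at most $4\eta$. The losses total at most $6\eta$, so on $\mathcal E$,
$$(1+\beta)C_T\ge\gamma-6\eta-\frac1T\sum_{t=1}^T|\langle x_t,\Pi v_t\rangle|.$$

Off $\mathcal E$ we have $C_T\ge0$. Taking expectations and using (A.4),
$$(1+\beta)\,E\,C_T\ge(\gamma-6\eta)(1-64T^{-6})-\frac2{\sqrt d}.$$
Here $\gamma=(\pi/2+o(1))/L$, while $\eta$ and $1/\sqrt d\le L^{-5}$ are $o(1/L)$. This gives the required bound on average over $\Pi$. The outcomes were drawn before play and independently of the forecaster, so some fixed sequence of outcomes also satisfies it. □
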